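# Asymptotically Exact Influence in Delocalized Directed Networks with Weak Isoperimetry, and Application to Epidemiology and Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lemonnier, Scaman and Vayatis bounded the influence in a directed network from above by means of its symmetrized hazard matrix. We determine the influence itself, asymptotically, for independent cascades and for SIR epidemics whose normalized infectious periods have bounded variance. The result holds on every directed network satisfying three conditions:

- the individual hazards tend to zero;
- the hazard matrix $H$ has bounded spectral radius, and each of its two Perron vectors has entries of the same order;
- every set $S$ of at most half the nodes has outgoing hazard at least of order $(\log 2|S|)^{1+\eta}$, for a fixed $\eta>0$.

Under these conditions the epidemic threshold is $\rho(H)=1$. Above it, node $s$ infects node $t$ with probability $\xi_s\zeta_t+o(1)$, where $\xi$ and $\zeta$ solve two explicit fixed-point equations.

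We also consider independent cascades with arbitrary hazards on balanced networks, where each node has equal ingoing and outgoing hazard. There, the intensity at which every node becomes likely to infect every other is determined by the cuts, up to a universal factor.

## 1 Introduction

A rumour or a disease that starts at one node of a network may die out, or it may reach a positive fraction of the population. Its expected reach, the *influence* of the node, is the basic quantity of viral marketing [3] and of network epidemiology. In both fields transmission is directed. In epidemiology it is also correlated, since an individual who stays infectious for long endangers all of its contacts at once.

Upper bounds are available in great generality. Lemonnier, Scaman and Vayatis [1, 2], improving on [4], bound the influence in terms of $\rho_c=\rho((H+H^\top)/2)$, where $H$ is the hazard matrix. They give examples and simulations in which their bounds are nearly attained. This leaves open on which networks a spectral quantity is the true threshold, and what the influence is above it.

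The general lower bounds that we know of concern undirected networks with independent edges. Christoph, Morawski and Wigderson [5] show on any graph that, above the spectral threshold, there is a component whose size is of the order of the adjacency spectral radius. In a sparse network this is a vanishing fraction of the nodes. The threshold for macroscopic clusters is known for dense graphs [6], spread-out lattices [7], and regular graphs of large degree whose edge boundaries are linear in the volume [8]. Hartarsky, Severo and Teixeira [9] show that a weak isoperimetric inequality forces percolation on undirected weighted graphs, extending a recent solution, cited there, of a question of Benjamini and Schramm. For directed transmission, exact results cover particular random or lattice models [11, 12, 14], and symmetric transmission on expanders [13].

In this paper we identify the threshold, the outbreak probability and the final size on all directed networks with small hazards, bounded spectral radius, flat Perron vectors and slightly more than logarithmic isoperimetry (Theorem 1). Random infectious periods of bounded relative variance are allowed. We need no symmetry, no linear expansion, and no relation between the number of nodes and the size of the hazards. The threshold is given by $\rho(H)$, which can be much smaller than $\rho_c$. We also compare directed with undirected cascades through their cuts, at the price of a constant factor but with no restriction on the hazards (Theorem 2).

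In a directed network there are no clusters to merge. Instead, we try to *learn* the set of infected nodes. An open arc leaving the current guess proves that the guess is wrong at one of two places, and we branch on the two possibilities. Isoperimetry limits the number of mistakes. To reach the exact threshold, we let supercritical branching amplify each mistake into a large set of mistakes. The ingredients that we borrow are exponential weights [15], the idea of bounding mistakes by a cut [16], random colouring of clusters [22], sprinkling [18], Kuulasmaa's comparison [17], and the counting of transition paths [20].

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 give applications and examples. The proofs are in the Appendix.

## 2 Information Cascades Model

### 2.1 Influence and infection dynamics

Let $V$ be a set of $n$ nodes and $H$ a nonnegative matrix on $V$ with zero diagonal, the *hazard matrix*. Let $(T_x)_{x\in V}$ be independent nonnegative variables of mean $1$. Given these variables, the arcs $(x,y)$ are open independently, with probabilities $1-\exp(-T_xH_{xy})$.

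We write $A\to t$ if an open directed path leads from the set $A$ to $t$. Let $\mathrm{Out}(A)=\{t:A\to t\}$ and $\mathrm{In}(t)=\{x:x\to t\}$. The influence of $A$ is $\sigma(A)=\mathbb E|\mathrm{Out}(A)|$.

**Independent cascades.** The case $T\equiv1$ is the model of [1], with $H_{xy}=-\ln(1-p_{xy})$.

**SIR epidemics.** Suppose that $x$ stays infectious for a time $\tau_x$ and contacts $y$ at rate $\beta_{xy}$. Take $T_x=\tau_x/\mathbb E\tau_x$ and $H_{xy}=\beta_{xy}\mathbb E\tau_x$. Then $\mathrm{Out}(A)$ is the set of nodes ever infected.

### 2.2 The hazard matrix

Write $H(S,S')=\sum_{x\in S,y\in S'}H_{xy}$ and $h=\max H_{xy}$. Let $\rho$ be the spectral radius of $H$.

**Definition.** Let $\kappa\ge2$, and let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing with $\sum_{j\ge0}1/\varphi(2^j)<\infty$. The network is *$(\kappa,\varphi)$-admissible* if:

- (a) $\mathbb ET_x^2\le\kappa$ for all $x$;
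- (b) $\rho\le\kappa$, and there are $u,v\in[1/\kappa,1]^V$ with $u^\top H=\rho u^\top$ and $Hv=\rho v$;
- (c) $H(S,S^c)\ge\varphi(|S|)$ whenever $1\le|S|\le n/2$.

For example, one may take $\varphi(s)=c(\log 2s)^{1+\eta}$.

**Definition.** Let $\xi$ and $\zeta$ be the largest solutions in $[0,1]^V$ of
$$\xi_x=1-\mathbb E\exp\Big(-T_x\sum_yH_{xy}\xi_y\Big),\qquad \zeta_y=1-\exp\Big(-\sum_xH_{xy}\zeta_x\Big).$$
For $A\subset V$, put $\xi_A=1-\prod_{a\in A}(1-\xi_a)$.

## 3 The influence of a set of nodes

**Theorem 1.** *For all $\kappa,\varphi$ and $\varepsilon>0$ there are $h_0>0$ and $C<\infty$ such that the following holds on every $(\kappa,\varphi)$-admissible network with $\rho\ge1+1/\kappa$ and $h\le h_0$.*

*(i) For all $s\ne t$, $\ |\mathbb P(s\to t)-\xi_s\zeta_t|\le\varepsilon$.*

*(ii) For every $A\subset V$ there is an event $\mathcal E$ with $|\mathbb P(\mathcal E)-\xi_A|\le\varepsilon$ and*
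$$\mathbb E\Big|\,|\mathrm{Out}(A)|-\mathbf 1_{\mathcal E}\sum_t\zeta_t\Big|\le\varepsilon n+C|A|.$$

*Moreover, all $\xi_x$ and $\zeta_x$ are bounded below by a positive constant depending only on $\kappa$.*

**Corollary 1.** *Consider a sequence of $(\kappa,\varphi)$-admissible networks with $h\to0$, and nonempty sets $A$ with $|A|=o(n)$.*

- *If $\limsup\rho<1$, then $\sigma(A)=O(|A|)$.*
- *If $\liminf\rho>1$, then $\sigma(A)=(1+o(1))\,\xi_A\sum_t\zeta_t$, which is of order $n$.*

The second result needs neither admissibility nor small hazards. For a symmetric nonnegative matrix $J$, *percolation on $J$* opens each edge $\{x,y\}$ independently with probability $1-e^{-J_{xy}}$.

**Theorem 2.** *Suppose that any two nodes are connected with probability at least $9/10$ in percolation on $J$. Let $H$ satisfy $H(S,S^c)\ge J(S,S^c)$ for all $S$. Then, for $\lambda\ge70$ and $s\neq t$, the independent cascade with hazards $\lambda H$ satisfies*
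$$\mathbb P(s\not\to t)\le\exp\Big(-\frac\lambda5\,\min_{S:\,s\in S,\,t\notin S}H(S,S^c)\Big).$$

Call $H$ *balanced* if $H(x,V)=H(V,x)$ for all $x$. Let $\lambda_*(H)$ be the infimum of those $\lambda$ for which the independent cascade with hazards $\lambda H$ has $\mathbb P(s\to t)\ge9/10$ for all $s,t$.

**Corollary 2.** *If $H$ is balanced and $H'(S,S^c)\ge H(S,S^c)$ for all $S$, then $\lambda_*(H')\le140\,\lambda_*(H)$.*

## 4 Application to epidemiology and percolation

### 4.1 The SIR model

Take a digraph in which all in-degrees and out-degrees equal $d\to\infty$, and in which at least $d\varphi(|S|)$ arcs leave each set $S$ with $|S|\le n/2$. Let contacts occur at rate $\beta$. Let the infectious period $\tau$ have a fixed law with finite variance, and fix $R_0=\beta d\,\mathbb E\tau$.

Then $\rho=R_0$ and $u=v=\mathbf 1$. For $R_0>1$, one infective causes a major outbreak with probability $\xi+o(1)$, and such an outbreak reaches $(\zeta+o(1))n$ nodes in probability. Here $\xi$ and $\zeta$ are the positive solutions of
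$$\xi=1-\mathbb Ee^{-R_0\xi\tau/\mathbb E\tau},\qquad\zeta=1-e^{-R_0\zeta}.$$

Thus the Kermack–McKendrick final size relation holds on all these networks, and the sufficient condition for a small outbreak in [1, 4] is sharp on them. For exponential periods, $\xi=1-1/R_0$.

### 4.2 Bond percolation

If $H$ is symmetric and $T\equiv1$, then $\mathrm{Out}(s)$ has the law of the percolation cluster of $s$ [1]. Under the hypotheses of Theorem 1, $s$ and $t$ are then connected with probability $\zeta_s\zeta_t+o(1)$.

Corollary 2 justifies the symmetrization of [1] from below. For balanced $H$, the values of $\lambda_*$ at $H$ and at $(H+H^\top)/2$ are within a factor $140$ of each other. The corollary also shows that cut sparsifiers [21] preserve $\lambda_*$ up to a constant. For unweighted graphs, a qualitative form of the symmetrization statement can be deduced from the cutset count of Easo, Severo and Tassion [10].

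## 5 Application to particular networks

### 5.1 Oriented spatial networks

On the torus $(\mathbb Z/\ell\mathbb Z)^d$ with fixed $d\ge2$ and $\ell>L\ge2$, let $H_{xy}=\rho L^{-d}$ if $y-x\in\{1,\dots,L\}^d$, and $H_{xy}=0$ otherwise. Put $b(a)=|S\triangle(S+a)|$. Then $H(S,S^c)$ is $\rho/2$ times the average of $b$ over the box.

For a coordinate vector $e$ we have $b(e)\le b(a)+b(a+e)$, so this average is at least $b(e)/4$. The isoperimetric inequality of the torus gives (c) with $\varphi(s)=c\sqrt s$. Theorem 1 therefore applies for fixed $\rho>1$ as $L\to\infty$, uniformly in $\ell$.

For $d=1$, condition (c) fails, and so does the conclusion. A given gap of the ring is crossed by no open arc with probability at least $e^{-\rho L}$, so a long enough ring falls apart.

### 5.2 Two populations

Take a bipartite $d$-regular graph with the isoperimetry of Section 4.1. Give it hazards $a/d$ in one direction and $b/d$ in the other, with $a,b>0$ fixed. The threshold is $\rho=\sqrt{ab}=1$, whereas $\rho_c=(a+b)/2$.

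### 5.3 Localized networks

Flatness of the Perron vectors cannot simply be dropped. Take $m$ layers of $m$ nodes. Put hazards $1/(3m)$ in both directions between consecutive layers, and $2/m$ inside the two end layers.

Condition (c) holds with $\varphi(s)=c\sqrt s$, and $\xi,\zeta$ are bounded below on the end layers. Yet counting paths shows that the two ends communicate with probability $O(m(2/3)^m)$.

## 6 Conclusion

On admissible networks with small hazards, the spectral radius of the hazard matrix is the exact epidemic threshold, and the influence of $o(n)$ seeds has an asymptotic closed form. On balanced networks with arbitrary hazards, the cuts determine the threshold for all-pairs transmission up to a universal constant. Networks with localized Perron vectors remain outside the first result.

## References

1. R. Lemonnier, K. Scaman, N. Vayatis. Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology. arXiv:1407.4744.
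2. R. Lemonnier, K. Scaman, N. Vayatis. Spectral bounds in random graphs applied to spreading phenomena and percolation. arXiv:1603.07970.
3. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.
4. M. Draief, A. Ganesh, L. Massoulié. Thresholds for virus spread on networks. *Ann. Appl. Probab.*, 2008.
5. M. Christoph, P. Morawski, Y. Wigderson. The critical probability for percolation on finite graphs. arXiv:2608.19145.
6. B. Bollobás, C. Borgs, J. Chayes, O. Riordan. Percolation on dense graph sequences. *Ann. Probab.*, 2010.
7. M. Penrose. On the spread-out limit for bond and continuum percolation. *Ann. Appl. Probab.*, 1993.
8. S. Diskin, J. Erde, M. Kang, M. Krivelevich. Percolation through isoperimetry. arXiv:2308.10267.
9. I. Hartarsky, F. Severo, A. Teixeira. Weighted isoperimetry implies percolation. arXiv:2609.07768.
10. P. Easo, F. Severo, V. Tassion. Counting minimal cutsets and $p_c<1$. Preprint, 2024.
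11. M. Bloznelis, F. Götze, J. Jaworski. Birth of a strongly connected giant in an inhomogeneous random digraph. *J. Appl. Probab.*, 2012.
12. J. T. Cox, R. Durrett. Oriented percolation in dimensions $d\ge4$: bounds and asymptotic formulas. *Math. Proc. Cambridge Philos. Soc.*, 1983.
13. Y. Alimohammadi, C. Borgs, A. Saberi. Locality of random digraphs on expanders. *Ann. Probab.*, 2023.
14. E. Kenah, J. Robins. Second look at the spread of epidemics on networks. arXiv:q-bio/0610057.
15. N. Littlestone, M. Warmuth. The weighted majority algorithm. *Inform. and Comput.*, 1994.
16. M. Herbster, M. Pontil, L. Wainer. Online learning over graphs. ICML, 2005.
17. K. Kuulasmaa. The spatial general epidemic and locally dependent random graphs. *J. Appl. Probab.*, 1982.
18. M. Ajtai, J. Komlós, E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica*, 1982.
19. D. Karger, C. Stein. A new approach to the minimum cut problem. *J. ACM*, 1996.
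20. W. E, E. Vanden-Eijnden. Towards a theory of transition paths. *J. Stat. Phys.*, 2006.
21. A. Benczúr, D. Karger. Approximating $s$–$t$ minimum cuts in $\tilde O(n^2)$ time. STOC, 1996.
22. O. Häggström. Coloring percolation clusters at random. *Stochastic Process. Appl.*, 2001.

# APPENDIX: Mathematical arguments

A *colouring* is an element $\chi\in\{0,1\}^V$. Relative entropy is denoted by $\mathrm{KL}$.

## A. Proofs of Theorem 2 and Corollary 2

**Lemma 1.** *Suppose that any two nodes are disconnected with probability at most $\eta$ in percolation on $J$, where infinite hazards are allowed. Let $\nu$ be the law of the colouring that gives each cluster an independent fair bit. Then for every $S$ there is a law $\mu$ with*
$$\mathrm{KL}(\mu\|\nu)\le1.7\,J(S,S^c)+0.7,\qquad\mu(\chi_x\ne\mathbf 1_S(x))\le\eta/2\quad\text{for all }x.$$

*Proof.* Sample a configuration $\omega$. Give the bit $0$ to the cluster of a fixed node and independent fair bits to the other clusters. Add $\mathbf 1_S$ modulo $2$, and let $\mu$ be the law of the result $\chi$. The second claim is clear.

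Let $\omega'$ be $\omega$ with the edges between $S$ and $S^c$ closed. Its law has relative entropy $J(S,S^c)$ with respect to percolation. Let $k(\cdot)$ count clusters. Given $\omega$, the colouring $\chi$ is uniform on $2^{k(\omega)-1}$ of the $2^{k(\omega')}$ colourings that are constant on the clusters of $\omega'$. Also $\mathbb E[k(\omega')-k(\omega)]\le J(S,S^c)$. The chain rule and convexity give
$$\mathrm{KL}(\mu\|\nu)\le J(S,S^c)+(J(S,S^c)+1)\ln2.\qquad\square$$

**Lemma 2** (exponential weights). *Let $\ell_1,\dots,\ell_I$ be functions from colourings to $[0,1]$, called losses. Let $\nu_i$ be the law proportional to $\nu\exp(-\sum_{j<i}\ell_j)$. Then for every law $\mu$,*
$$0.63\sum_i\nu_i(\ell_i)\le\sum_i\mu(\ell_i)+\mathrm{KL}(\mu\|\nu).$$

*Proof.* Since $e^{-x}\le1-0.63x$ on $[0,1]$,
$$\ln\nu\big(e^{-\sum_i\ell_i}\big)=\sum_i\ln\nu_i(e^{-\ell_i})\le-0.63\sum_i\nu_i(\ell_i).$$
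By Jensen's inequality, the left side is at least $-\sum_i\mu(\ell_i)-\mathrm{KL}(\mu\|\nu)$. $\square$

**Proof of Theorem 2.** Represent each arc $(x,y)$ by an interval of length $\lambda H_{xy}$ carrying a Poisson process of rate $1$. The arc is open if its interval contains a point. Take $\nu$ from Lemma 1.

We build a tree of states. A state has disjoint sets $B,W$ and a list of $I$ losses. At the root, $B=\{s\}$, $W=\{t\}$ and $I=0$. At a given state, put
$$\hat S=B\cup\{x\notin B\cup W:\nu_{I+1}(\chi_x=1)\ge1/2\}.$$
Scan the intervals of the arcs leaving $\hat S$ until a point is found, skipping whatever was already scanned on this branch. If no point is found, the state is *stuck*. If a point is found on $(x,y)$, create two children:

- one adds $y$ to $B$, with loss $1-\chi_y$;
- the other adds $x$ to $W$, with loss $\chi_x$.

Omit a child in which $B$ and $W$ would meet. Each new loss has $\nu_{I+1}$-mean at least $1/2$, and the tree is finite.

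Suppose $s\not\to t$. An open arc $(x,y)$ has $y\in\mathrm{Out}(s)$ or $x\notin\mathrm{Out}(s)$. So some branch keeps $B\subset\mathrm{Out}(s)\subset W^c$, and it must end in a stuck state.

At a state, let $m$ be the minimum of $H(S,S^c)$ over $B\subset S\subset W^c$, and let $m_0$ be its value at the root. A cut $S$ is closed in percolation on $J$ with probability $e^{-J(S,S^c)}$, so $m\ge m_0\ge\ln10$. Lemmas 1 and 2, applied to a minimizer, give $(0.315-0.05)I\le1.7m+0.7$. Hence $I\le8m$.

Along any fixed branch, the successive scanned lengths are bounded by independent standard exponential variables. At a stuck state of depth $I$, the first $I+1$ of these sum to at least
$$\lambda H(\hat S,\hat S^c)\ge\lambda\max(m_0,I/8).$$
A union bound and the exponential Markov inequality with parameter $1/2$ give
$$\mathbb P(s\not\to t)\le\sum_{I\ge0}2^I\,2^{I+1}e^{-\lambda m_0/4-\lambda I/32}\le4e^{-\lambda m_0/4}\le e^{-\lambda m_0/5}.\qquad\square$$

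**Proof of Corollary 2.** Let $\lambda>\lambda_*(H)$. Forgetting orientations turns the cascade with hazards $\lambda H$ into percolation on $J=\lambda(H+H^\top)$. By balance, $J(S,S^c)=2\lambda H(S,S^c)\le2\lambda H'(S,S^c)$. Apply Theorem 2 to $2\lambda H'$ with multiplier $70$, recalling that $m_0\ge\ln 10$. $\square$

## B. A law on colourings that approximates every cut cheaply

From now on the network is admissible and $\rho\ge1+1/\kappa$. The row and column sums of $H$ lie in $[1/\kappa,\Delta]$, where $\Delta=\kappa^2$. Define
$$\pi_x=u_xv_x,\qquad Q_{xy}=\frac{u_xH_{xy}v_y}{\rho},\qquad P(x,y)=\frac{Q_{xy}}{\pi_x},\qquad P^*(y,x)=\frac{Q_{xy}}{\pi_y}.$$
The kernel $P$ defines the *forward walk*. It has stationary measure $\pi$, and its time reversal $P^*$ defines the *backward walk*. We have
$$\kappa^{-2}\le\pi_x\le1,\qquad\kappa^{-3}H\le Q\le H,\qquad Q(S,S^c)=Q(S^c,S).$$

The next lemma is a variant of the undirected theorem of [9]. We prove the form that we need by random contraction, in the spirit of [19].

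**Lemma 3.** *Partition $V$ into blocks, and consider percolation on $J$ with each block contracted to a point. Let $g>0$ be nondecreasing, with $\Psi=\sum_{j\ge0}1/g(2^j)\le1/16$. Suppose that $J(S,S^c)\ge g(i)$ for every union $S$ of $i\ge1$ blocks with $|S|\le n/2$. Then any two nodes $s,t$ are disconnected with probability at most $2e^{-1/(2\Psi)}$.*

*Proof.* Let $x\ne s,t$ be a node of any undirected network, with total hazard $d\ge2$. A *move* at $x$ picks a neighbour with probability proportional to the hazard, multiplies all hazards at $x$ by $1-2/d$, and merges $x$ with that neighbour. We first show that a move does not increase the probability that $s$ and $t$ are connected, on average over the neighbour.

Condition on the edges away from $x$, and assume that they do not connect $s$ to $t$. Let $dp_1\le dp_2$ be the hazards from $x$ to the clusters of these two nodes. We may assume $p_1>0$, since otherwise no connection is possible before or after the move. Put
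$$r_i=(d-2)p_i,\qquad b_i=1-e^{-r_i},\qquad\psi(p)=\frac{1-e^{-2p}}{p}-1.$$
After the move, the connection probability is
$$b_1b_2+p_1e^{-r_1}b_2+p_2e^{-r_2}b_1.$$
Before the move, it is $\prod_{i=1,2}\big(b_i+p_ie^{-r_i}(1+\psi(p_i))\big)$. The decrease is therefore at least
$$e^{-r_1-r_2}\big[p_1(e^{r_2}-1)\psi(p_1)+p_2(e^{r_1}-1)\psi(p_2)\big].$$
The function $\psi$ is convex and decreasing, and $\psi(1/2)>0$. Thus $\psi(p_1)\ge0$ and $\psi(p_1)+\psi(p_2)\ge0$. Also $p_1(e^{r_2}-1)\ge p_2(e^{r_1}-1)$ by convexity. So the decrease is nonnegative.

Now start from the blocks, with $s$ and $t$ in different ones. Call a class *movable* if it avoids $s,t$ and has at most $n/2$ nodes. Repeatedly move a movable class with the fewest blocks.

Each time the class of a node is moved, it either ceases to be movable or at least doubles its number of blocks. While all hazards between classes are at least half their initial values, the $(j+1)$-th such move removes a fraction at most $4/g(2^j)$ of the hazards at that node. Each edge thus loses a fraction at most $8\Psi\le1/2$, so this condition persists.

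At the end there are at most three classes, each of total hazard at least $g(1)/2\ge1/(2\Psi)$. The classes of $s$ and $t$ are connected unless one of them is isolated. $\square$

**Lemma 4.** *Let $\eta>0$. If $h$ is small enough in terms of $\kappa,\varphi,\eta$, there is a law $\nu$ on colourings with the following property. For every $S$ there are a law $\mu$ and a function $e\ge0$ such that*
$$\mathrm{KL}(\mu\|\nu)\le\eta\,Q(S,S^c)+1,\qquad\mu(\chi_x\ne\mathbf 1_S(x))\le\eta+e(x),\qquad\sum_xe(x)\le4\kappa^2Q(S,S^c).$$

*Proof.* Let $\bar Q=(Q+Q^\top)/2$. It has row sums $\pi$ and the same cuts as $Q$. Choose $L$ so large that $5\kappa^2/L\le1/16$ and $2e^{-L/(10\kappa^2)}\le\eta$. Then choose $\beta,q\in(0,1)$ with $9\kappa^2(\beta+4qL)\le\eta$.

*A random partition.* Mark each node independently with probability $q$. Call $x$ a *centre* if it is marked, or if its $\bar Q$-weight to marked nodes is below $q\pi_x/2$. By Chebyshev's inequality, the second event has probability at most $4\kappa^2h/q\le q$.

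Let $\mathcal C$ be the set of centres, and put $c(x)=x$ on $\mathcal C$. For any other $x$, let $c(x)$ be a marked node $z$ chosen with probability proportional to $\bar Q_{xz}$. The fibres of $c$ are the blocks. Set
$$J_{xy}=\bar Q_{xy}\big(\beta+L\mathbf 1_{\mathcal C}(x)+L\mathbf 1_{\mathcal C}(y)\big).$$

Put $s_h=1/(2\kappa^2h)$. In a set of at most $s_h$ nodes, each centre sends $\bar Q$-weight at least $1/(2\kappa^2)$ outside. So, for every outcome of $(\mathcal C,c)$, Lemma 3 applies with
$$g(i)=\min\Big(\frac{Li}{2\kappa^2},\ \beta\kappa^{-3}\varphi(\max(i,s_h))\Big).$$
Indeed, dominated convergence gives $\Psi\le5\kappa^2/L$ for small $h$. Any two nodes are thus disconnected with probability at most $\eta$.

*The two laws.* Apply Lemma 1 to the contracted network and to $S'=c^{-1}(S)$. Let $\nu$ and $\mu$ be the averages over $(\mathcal C,c)$ of the resulting laws, and put $e(x)=\mathbb P(x\in S\triangle S')$. The second claim follows.

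Let $b(x)$ be the $\bar Q$-weight from $x$ to the other side of $S$. Given the marks, $x$ chooses a given marked $z\ne x$ with probability at most $2\kappa^2\bar Q_{xz}/q$. Hence $e(x)\le2\kappa^2b(x)$, which gives the third claim.

For the first claim, note that
$$J(S',S'^c)\le J(S,S^c)+\sum_{x\in S\triangle S'}\big(\beta+L\bar Q(x,\mathcal C)\big).$$
Given that $z$ is marked, any other node is a centre with probability at most $2q$. So $\bar Q(x,\mathcal C)$ has conditional mean at most $2q+h\le3q$. Therefore
$$\mathbb EJ(S',S'^c)\le(\beta+4qL)\,Q(S,S^c)+2\kappa^2(\beta+3qL)\sum_xb(x)\le5\kappa^2(\beta+4qL)\,Q(S,S^c).$$
Joint convexity of relative entropy completes the proof. $\square$

## C. Branching approximation

We use a model with three independent layers of arcs. The *primary* layer is the model of Section 2. In the *test* layer and in the *link* layer, arcs are open independently with probabilities $1-e^{-\alpha H_{xy}}$, where $\alpha\in(0,1]$ is fixed.

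A *position* consists of disjoint sets $B,W,Z$ and of some adaptively revealed information. The nodes outside $B\cup W\cup Z$ are *fresh*. We require that:

- no primary arc between fresh nodes, and no link arc with a fresh endpoint, has been revealed;
- for fresh $z$, all that is known about $T_z$ is that certain primary arcs from $z$ to $W\cup Z$ are closed.

The variables $T_z$ at fresh nodes are then conditionally independent. Their laws are tilted by $e^{-a_zT}$, where $a_z\le H(z,W\cup Z)$. Tilting decreases $T_z$ stochastically, so its second moment stays at most $\kappa$. By Jensen's inequality for the size-biased law, the tilted mean $\bar T_z$ satisfies
$$1\ge\bar T_z\ge\mathbb E[T_ze^{-a_zT_z}]\ge e^{-\kappa a_z}.\tag{1}$$

We attach two branching processes to a position.

- In the *forward process*, an individual of type $x$ draws $T$ from the tilted law of $T_x$. It then has independent Poisson$(TH_{xy})$ numbers of children of each type $y$.
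- In the *backward process*, an individual of type $y$ has independent Poisson$(\bar T_xH_{xy})$ numbers of children of each type $x$.

In each generation, the types may be restricted to a prescribed set. With no tilt and no restriction, the survival probabilities are $\xi$ and $\zeta$.

**Lemma 5.** *Start either process from one individual, and let $G_r$ be the size of generation $r$. Put $Y=\rho^{-r}G_r$. For $j\le r$, let $Y_j$ be the conditional mean of $Y$ given generations $0,\dots,j$. Then, with $C=C(\kappa)$,*
$$\mathbb EG_r\le\kappa\rho^r,\qquad\mathbb EY^2\le C,\qquad\mathbb E(Y-Y_j)^2\le C\rho^{-j}.$$

*Proof.* The first bound follows from the Perron equations. It shows that each individual of generation $i$ contributes at most $\kappa\rho^{-i}$ to $Y_i$. Offspring numbers have second moment at most $\Delta+\kappa\Delta^2$. So $\mathbb E(Y_{i+1}-Y_i)^2\le C\rho^{-i}$. Sum these orthogonal increments. $\square$

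An *exploration* starts from distinct fresh roots, each marked forward or backward, and expands the nodes it has seen one at a time. A forward expansion of $z$ reveals $T_z$ and then, one by one, the primary arcs from $z$ to the unseen fresh nodes of a prescribed set. A backward expansion reveals the primary arcs from such nodes to $z$. New endpoints of open arcs become seen and inherit the direction.

**Lemma 6.** *An exploration that stops by the time it has seen $k$ nodes can be coupled with independent branching processes, so that they agree with probability at least $1-C(\kappa,k)h$.*

*Proof.* During the exploration, the tilt at an unseen node increases by at most $kh$.

At a forward expansion, this changes the law of $T_z$ by at most $kh$ in total variation. The Poisson offspring contain a repeated or already seen type with probability at most $\kappa\Delta h+kh$.

At a backward expansion of $y$, the arcs from the unseen nodes $x$ are independent. Their probabilities lie between $H_{xy}(\bar T_x-\kappa(k+1)h)$ and $H_{xy}\bar T_x$. Poisson approximation gives an error $O(kh)$, including the omitted seen types. Sum over the expansions. $\square$

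## D. Large sets communicate

**Proposition 1.** *There are $h_0,c,C>0$, depending only on $\kappa,\varphi,\alpha$, with the following property. Let $h\le h_0$. Consider a position with $Z=\emptyset$, no revealed test arc, and $|B|,|W|\ge k\ge1$. Then the conditional probability that no open path leads from $B$ to $W$ in the union of the three layers is at most $Ce^{-c\varphi(k)}$.*

*Proof.* We take an integer $R$ large in terms of $\kappa,\alpha$, and then $h$ small in terms of $R,\kappa,\varphi,\alpha$. Until the last step, the constants $c,C$ do not depend on $R$. Set
$$\gamma=R^{-4},\qquad\delta=R^{-7},\qquad j=\lceil\sqrt R\rceil,\qquad D=\lceil\rho^{2j}\rceil,\qquad K=\lceil\rho^{R/2}\rceil.$$
The key point is that $K/D$ grows faster than any power of $R$. Take $\nu$ from Lemma 4 with $\eta=1/K$.

### Step 1: states and predictions

We again build a tree of states. A state consists of a position, two disjoint sets $B^+\supset B$ and $W^+\supset W$, and a list of $I$ losses. The sets $B^+,W^+$ only grow along a branch.

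At the root and after each change of position, we update them in this order:

1. Add $B$ to $B^+$ and $W$ to $W^+$.
2. Add to $B^+$ every node $z\notin B^+\cup W^+$ with $H(B,z)\ge\delta$.
3. Add to $W^+$ every node $z\notin B^+\cup W^+$ with $H(z,W)\ge\delta$.

Put
$$U=V\setminus(B^+\cup W^+),\qquad Z^+=Z\cup\{z:H(z,Z)\ge\delta\},\qquad U^\circ=U\setminus Z^+.$$
Let $m$ be the minimum of $Q(S,S^c)$ over $B^+\subset S\subset(W^+)^c$. By (c), $m\ge\kappa^{-3}\varphi(k)$.

Let $\mathcal P_r$ and $\mathcal P_r^*$ be the $r$-step operators of the forward and backward walks, stopped on leaving $U$. Let
$$\mathcal M=\tfrac13(\mathrm{Id}+\mathcal P_R+\mathcal P_R^*).$$
For a colouring $\chi$, let $\bar\chi$ equal $1$ on $B^+$, $0$ on $W^+$, and $\chi$ on $U$. Define
$$f=\nu_{I+1}(\bar\chi),\qquad F=\mathcal M(1-f),\qquad F^*=\mathcal Mf.$$

Losses will be created only in the following two ways.

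- A set $E\subset U$ of $K$ nodes with $F\ge\gamma/4$ joins $B$. The loss is $K^{-1}\sum_{z\in E}\mathcal M(1-\bar\chi)(z)$.
- A set $E\subset U$ of $K$ nodes with $F^*\ge\gamma/4$ joins $W$. The loss is $K^{-1}\sum_{z\in E}\mathcal M\bar\chi(z)$.

Here $\mathcal M$ and $\bar\chi$ refer to the state before the change. Thus $\nu_i(\ell_i)\ge\gamma/4$, and the sets $E$ along a branch are disjoint.

### Step 2: there are few losses

We claim that every state satisfies
$$I\le R^6(1+m/K).\tag{2}$$

Let $S$ attain $m$, and take $\mu,e$ from Lemma 4. Let $b(z)$ be the sum of $(e+P^Re+P^{*R}e)(z)$ and of the probabilities that the unstopped forward and backward walks from $z$ cross between $S$ and $S^c$ within $R$ steps. By stationarity, $\sum_zb(z)\le CRm$.

The set $S$ also separates $B^+$ from $W^+$ at all earlier states. So the loss created by a set $E$ has $\mu$-mean at most $\eta+K^{-1}\sum_{z\in E}b(z)$. Lemma 2 gives
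$$\gamma I/8\le I/K+CRm/K+m/K+1,$$
which proves (2).

### Step 3: there are many useful arcs

Call an arc $(x,y)$ *useful* if $\mathcal P_rF(y)\ge\gamma$ and $\mathcal P^*_{r'}F^*(x)\ge\gamma$ for some $r,r'\in[R-1,2R^2]$. We claim that the useful arcs have $Q$-weight at least $m/(10R)$.

Let
$$\Lambda=\{\mathcal P_RF\ge1/12\},\qquad\Lambda^*=\{\mathcal P_R^*F^*\ge1/12\}.$$
If $x\notin\Lambda$, then $\mathcal P_R\mathcal P_R^*(1-f)(x)<1/4$. So, with probability at least $1/2$, the stopped forward walk from $x$ ends at a node where $\mathcal P_R^*f\ge1/2$. Such a node lies in $\Lambda^*$, since $F^*\ge f/3$. Together with the mirror argument, this proves:

- **(F)** From outside $\Lambda$, the forward walk visits $\Lambda^*$ within $R$ steps with probability at least $1/2$.
- **(B)** From outside $\Lambda^*$, the backward walk visits $\Lambda$ within $R$ steps with probability at least $1/2$.

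Let $\Lambda^\circ=\Lambda^*\setminus\Lambda$. We have $B^+\subset\Lambda^\circ$ and $W^+\subset\Lambda$, so
$$m':=Q(\Lambda^\circ,V\setminus\Lambda^\circ)\ge m.$$

*First case: $\pi(\Lambda\cap\Lambda^*)\ge m'/2$.* A node $x\in\Lambda\cap\Lambda^*$ lies in $U$, so $\sum_yP(x,y)\mathcal P_{R-1}F(y)\ge1/12$. At least $1/24$ of its outgoing weight therefore goes to nodes with $\mathcal P_{R-1}F\ge1/24$. This gives useful weight at least $m'/48$.

*Second case: $\pi(\Lambda\cap\Lambda^*)<m'/2$.* The arcs entering $\Lambda^\circ$ from outside $\Lambda^*$ then weigh at least $m'/2$. Consider the two-sided stationary walk $(X_i)$, with the unnormalized marginal $\pi$. By (B), the event that $X_1\in\Lambda^\circ$ and that the walk visits $\Lambda$ during $[-R,0]$ has measure at least $m'/4$.

A *passage* is a piece of trajectory that goes from one of the sets $\Lambda,\Lambda^\circ$ to the other and avoids both in between. On the event above, a passage from $\Lambda$ to $\Lambda^\circ$ starts in $[-R,0]$. Such passages therefore start at rate at least $m'/(4R+4)$.

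Passages in the two directions alternate, so their rates are equal. Hence
$$\sum_{x\in\Lambda^\circ,\,y\notin\Lambda^\circ}Q_{xy}\,\mathbb P_y(\text{the walk hits }\Lambda\text{ before }\Lambda^\circ)\ge\frac{m'}{4R+4}.$$
By (F), the walk avoids $\Lambda\cup\Lambda^\circ$ for $R^2$ steps with probability at most $2^{-R}$. If we require the hit to occur by time $R^2$, the sum is thus still at least $m'/(5R)$.

The arcs in the sum have total weight $m'$. So those for which this restricted probability is at least $1/(10R)$ weigh at least $m'/(10R)$. For each of them, fixing the most likely hitting time $i\le R^2$ gives
$$\mathcal P_{i+R}F(y)\ge\frac1{120R(R^2+1)}\ge\gamma.$$
Their tails lie in $\Lambda^*$, so they are useful. This proves the claim.

Call a useful arc $(x,y)$ *clean* if the forward walk from $y$ and the backward walk from $x$ each visit $Z^+$ during $[0,2R^2]$ with probability at most $\gamma/8$. We have $\pi(Z^+)\le(1+\Delta/\delta)|Z|$. Stationarity and Markov's inequality give
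$$Q(\text{clean arcs})\ge\frac m{10R}-R^{14}|Z|.\tag{3}$$

### Step 4: probing a clean arc

Let $(x,y)$ be clean. We define a forward probe at $y$. The backward probe at $x$ is its mirror image, with $P^*,u,F^*,B$ in place of $P,v,F,W$.

If $y\in W$, the probe reveals nothing. We say that it *passes* and *hits*.

Otherwise, take $r_0\in[R-1,2R^2]$ with $\mathcal P_{r_0}F(y)\ge\gamma$. Three kinds of walks contribute little to this expectation:

- those that visit $Z^+$ contribute at most $\gamma/8$;
- those that step from $U$ directly into $W$ contribute at most $2R^2\kappa\delta\le\gamma/8$;
- those that end where $F<\gamma/4$ contribute at most $\gamma/4$.

Splitting the remaining walks according to when and where they stop, we find $r\le2R^2$ and a set $\Gamma$ with
$$\mathbb P_y(X_0,\dots,X_{r-1}\in U^\circ,\ X_r\in\Gamma)\ge\delta,\tag{4}$$
in one of two cases:

- *the boundary case*, where $\Gamma=W^+\setminus(W\cup Z)$;
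- *the bulk case*, where $\Gamma=\{z\in U^\circ:F(z)\ge\gamma/4\}$ and $r\ge R-1$.

Explore forward from $y$, restricting the generations before $r$ to $U^\circ$ and generation $r$ to $\Gamma$. In the bulk case, the exploration *succeeds* if generation $r$ has at least $K$ nodes. In the boundary case, stop collecting generation $r$ once it has $D$ nodes, and reveal the link arcs from that generation to $W$. The exploration *hits*, and succeeds, if one of these is open. Each node of $\Gamma$ has such an arc with probability at least $1-e^{-\alpha\delta}$.

Consider the corresponding branching process, with $Y$ as in Lemma 5. Along a path of length $r$ we have $\prod H\ge\kappa^{-1}\rho^r\prod P$. The tilts are at most $2\delta$ on $U^\circ$. At most one node outside $U^\circ$ contributes a tilt, namely the last node of a backward path, and that tilt is at most $\Delta$. By (1) and (4),
$$\mathbb EY\ge\kappa^{-1}e^{-2\kappa\delta r-\kappa\Delta}\,\delta\ge a:=R^{-8}.$$

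The *probe* is an initial part of this exploration. It is abandoned, without passing, if it sees $D$ nodes.

- If $r\le j$, we are in the boundary case. The probe is the whole exploration, and it passes if it hits.
- If $r>j$, the probe consists of generations $0,\dots,j$. It passes if $Y_j\ge a/2$, where $Y_j$ is evaluated on the nodes of generation $j$. The rest of the exploration is the *continuation*, which is abandoned if it sees $\rho^{3R^2}$ nodes.

In the branching process, Lemma 5 gives the following bounds:

- abandonment has probability at most $C\rho^{-j}$;
- $\mathbb P(G_r\ge1)\ge ca^2$, and for $r>j$ also $\mathbb P(Y_j\ge a/2)\ge ca^2$, by the Paley–Zygmund inequality;
- for $r>j$, $\ \mathbb P(|Y-Y_j|>a/4)\le C\rho^{-j}/a^2$.

If $r>j$ and $Y\ge a/4$, then $G_r\ge a\rho^r/4$. In the bulk case this exceeds $K$. In the boundary case it yields a hit, except with probability at most $\exp(-\alpha\delta a\rho^j/4)$. So, in the branching process,
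$$\mathbb P(\text{the probe passes})\ge R^{-24},\qquad\mathbb P(\text{it passes and the exploration fails})\le\rho^{-j/2}.\tag{5}$$

### Step 5: the tree

At a state, choose clean arcs whose test layer is unrevealed and whose test hazards $\alpha H_{xy}$ sum to a number in $[1/2,1]$. If this is impossible, the state is *stuck*.

Otherwise, reveal these test arcs. If one of them, $(x,y)$, is open, run both probes, as parts of one exploration. The trial is *accepted* if there is such an arc and both probes pass.

If the trial is not accepted, there is one child, in which all nodes seen in the trial join $Z$.

If it is accepted, there are up to two children.

- For the *forward child*, run the forward continuation, if there is one. Omit this child if the forward side hits. Otherwise, the nodes of $U$ seen on the forward side join $B$, and all other nodes seen in the trial join $Z$. If the forward side has succeeded, $K$ nodes of its last generation create a loss, as in Step 1.
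- The *backward child* is the mirror image. The nodes of $U$ seen on the backward side join $W$.

Each child knows only what was revealed on its own branch. All seen nodes cease to be fresh, and all nodes expanded backward join $W\cup Z$. So each child is again a position. Each trial adds at most $2D$ nodes to $Z$. The tree is finite, since each trial uses up test hazard at least $1/2$.

Let $S_\infty$ be the set reachable from the initial $B$, and suppose that it avoids the initial $W$. At an accepted trial, follow the forward child if $y\in S_\infty$. Otherwise $x\notin S_\infty$, and we follow the backward child. This preserves $B\subset S_\infty\subset W^c$, so the chosen side cannot hit. The branch therefore ends in a stuck state. It remains to bound the probability that a stuck state exists.

Put $p=R^{-49}$. Apply Lemma 6 to the two probes and one continuation, and use (5). For small $h$, at any state that is not stuck:

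- the trial is accepted with conditional probability $p'\ge p$;
- on each side, the conditional probability of acceptance followed by failure is at most $p/100$.

Give a state of depth $N$ with $I$ losses the value $\Theta=e^{pN/2}8^{-I}$. The conditional mean of the total value of its children is at most
$$\Theta\,e^{p/2}\Big(1-p'+2\Big(\frac{p'}8+\frac p{100}\Big)\Big)\le\Theta.$$
Hence the total value of the stuck states has mean at most $1$.

At a stuck state, the clean arcs have total test hazard at most $N+1/2$, and $|Z|\le2DN$. So (3) gives $m\le R^{16}D(N+1)$. Combining this with (2),
$$\ln\Theta\ge\frac p2\Big(\frac m{R^{16}D}-1\Big)-3R^6\Big(1+\frac mK\Big).$$
Fix $R$ so large that $K\ge12R^{22}D/p$. Then $\ln\Theta\ge cm-C$, with constants that now depend on $R$. Since $m\ge\kappa^{-3}\varphi(k)$, Markov's inequality proves the proposition. $\square$

## E. Proofs of Theorem 1 and Corollary 1

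**Proof of Theorem 1.** For $0\le\theta\le1/(4\kappa)$, let $H'=(1-\theta)H$. This network is $(2\kappa,\varphi/2)$-admissible, and its spectral radius is at least $1+1/(2\kappa)$. Let $\xi',\zeta'$ be its survival probabilities.

For the untilted and unrestricted processes, $\mathbb EY\ge1/\kappa$ for every $r$. Lemma 5 then gives $\xi'_x,\zeta'_x\ge c_0(\kappa)>0$. Taking $\theta=0$ proves the last claim of the theorem.

*Truncation.* Let $\xi_A^{(k)}$ be the probability that the forward process of $H$, started from $A$, has at least $k$ individuals. Define $\zeta_t^{(k)}$ in the same way.

Since $\mathbb P(T_x\ge1/2)\ge1/(4\kappa)$, each individual has at least $L$ children with probability at least some $c_L=c_L(\kappa)>0$. Examine the individuals one at a time, and obtain the process of $H'$ by deleting each child with probability $\theta$. Stopping at the first individual with at least $L$ children gives
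$$\xi'_A\le\xi_A\le\xi_A^{(k)}\le\xi'_A+(1-c_0)^L+(1-c_L)^k+\theta k\Delta.$$
The same holds for $\zeta$. Given $\eta>0$, choose $L$, then $k$, then $\theta>0$, so that the three error terms sum to at most $\eta$.

*Sprinkling.* By (1), for $0\le b\le\Delta$ the function $w\mapsto-\ln\mathbb Ee^{-wbT_x}$ has derivative at least $be^{-\kappa\Delta}$ on $[0,1]$. With $\alpha=\theta e^{-\kappa\Delta}/2$, this gives
$$\mathbb Ee^{-bT_x}\le e^{-2\alpha b}\,\mathbb Ee^{-(1-\theta)bT_x}.$$
So a node $x$ is at least as likely to have an open arc into a given set in the original model as in the three-layer model built on $H'$.

Given the arcs out of all other nodes, the event $A\to t$ is either decided, or equal to the event that $x$ has an open arc into a certain set. Replace the nodes one at a time, as in [17]. It follows that $\mathbb P(A\to t)$ is at least its value in the three-layer model.

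*Lower bound.* Let $t\notin A$. Choose $A'\subset A$ with $|A'|=\min(|A|,k)$, so that $\xi^{(k)}_{A'}=\xi_A^{(k)}$. Take $k'\ge k$ such that the bound of Proposition 1, for $H'$, $\alpha$ and $k'$, is at most $\eta$.

Explore the primary layer forward from $A'$ and backward from $t$, up to $k'$ nodes on each side. By Lemma 6, both sides reach $k'$ nodes with probability at least $\xi'_{A'}\zeta'_t-O(h)$. The two sets of seen nodes then form a position $(B,W,\emptyset)$. For small $h$, Proposition 1 gives
$$\mathbb P(A\to t)\ge\xi_A^{(k)}\zeta_t^{(k)}-4\eta.\tag{6}$$

*Upper bound.* In the original model, let
$$\mathcal E=\{|\mathrm{Out}(A')|\ge k\},\qquad\mathcal I_t=\{|\mathrm{In}(t)|\ge k\}.$$
By Lemma 6, these events have probabilities $\xi_A^{(k)}+O(h)$ and $\zeta_t^{(k)}+O(h)$. For $t\notin A$ and $t'\ne t$, the same lemma gives
$$\mathbb P(\mathcal E\cap\mathcal I_t)=\xi_A^{(k)}\zeta_t^{(k)}+O(h),\qquad\mathbb P(\mathcal I_t\cap\mathcal I_{t'})=\zeta_t^{(k)}\zeta_{t'}^{(k)}+O(h).\tag{7}$$

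Here we must account for the arcs between the two explored sets, which the exploration ignores. If one of them matters, then $A'$ reaches $t$, or some node reaches both $t$ and $t'$, within $2k$ steps. A self-avoiding path is open with probability at most $\prod H$. Two such paths sharing only their first node are both open with probability at most $\kappa\prod H$. Since $(H^i)_{xy}\le h\Delta^{i-1}$ for $i\ge1$, both events have probability $O(h)$.

Let $\mathcal D_t$ be the event that $A$ reaches $t$ in fewer than $k$ steps. Then
$$\{A\to t\}\subset(\mathcal E\cap\mathcal I_t)\cup\mathcal D_t.$$
Counting paths gives $\sum_t\mathbb P(\mathcal D_t)\le k\Delta^k|A|$. It also gives $\mathbb P(\mathcal D_t)=O(h)$ if $A=\{s\}$ and $s\ne t$. Together with (6) and (7), this proves (i).

For $t\notin A$ and small $h$, the same facts show that the events $\{A\to t\}$ and $\mathcal E\cap\mathcal I_t$ differ with probability at most $5\eta+2\mathbb P(\mathcal D_t)$. Hence
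$$\mathbb E\Big|\,|\mathrm{Out}(A)|-\mathbf 1_{\mathcal E}\sum_t\mathbf 1_{\mathcal I_t}\Big|\le5\eta n+(1+2k\Delta^k)|A|.$$
By (7), $\sum_t\mathbf 1_{\mathcal I_t}$ has variance at most $n+O(h)n^2$. This is $O(h)n^2$, because $nh\ge1/\kappa$. Its mean is within $(\eta+O(h))n$ of $\sum_t\zeta_t$. Taking $\eta=\varepsilon/10$ and $h$ small proves (ii). $\square$

**Proof of Corollary 1.** If $\rho<1$, counting paths and using $Hv=\rho v$ gives
$$\sigma(A)\le\sum_{i\ge0}H^i(A,V)\le\frac{\kappa|A|}{1-\rho}.$$
If $\liminf\rho>1$, increase $\kappa$ so that eventually $\rho\ge1+1/\kappa$, and apply Theorem 1. $\square$
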